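# A Short Proof of Fast Mixing for the SK Model at the AT Scale

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give short proofs of the two theorems of the note [1]: its abstract spectral gap criterion, and fast mixing of Glauber dynamics for the two-spin SK model in a field of order $\beta\sqrt{\log\beta}$. The transport construction of [1] is replaced by an inequality for a single spin flip, its conductance comparison by the law of total variance, and its three Gaussian estimates by one. The criterion keeps its hypotheses and gains a factor of three. For the SK model with $h\ge C\beta\sqrt{\log(e+\beta)}$, where $C$ is a large universal constant, and $n$ large in terms of $\beta$, the continuous-time gap is at least $1/5$ with high probability. The bound in [1] is of order $1/(\beta^2\log\beta)$.

## 1 Introduction

### 1.1 Main abstract result

Let $\mu$ be a probability measure of full support on $\{\pm1\}^n$. Given $\tau\in\{\pm1\}^n$ and $\delta\in(0,1)$, the *defect set* of a configuration and the *core* are

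$$B(x):=\{i:x_i\ne\tau_i\},\qquad \mathcal A:=\{x:|B(x)|\le\delta n/2\}.$$

Call $(D,c)$ *admissible* if two distinct points of $\mathcal A$ disagree exactly on $D\subseteq[n]$ and both equal $c$ off $D$. The *replica-pair measure* of $(D,c)$ is

$$\nu_{D,c}(s)\propto\mu(c,s)\,\mu(c,-s),\qquad s\in\{\pm1\}^D.$$

We write $x^{(i)}$ for $x$ with spin $i$ flipped. The Dirichlet form $\mathcal E_\mu$ and the gap $\mathrm{gap}_{\rm ct}$ of rate-one-per-site Glauber dynamics are recalled in Section 2.

**Theorem 1.1 (Main theorem).** *Let $\kappa,r>0$ with $\chi:=4r/\delta<1$, and put $M:=1/(1-\chi)$. Assume the following two certificates.*

1. *(Replica certificate.) $\mathrm{gap}_{\rm ct}(\nu_{D,c})\ge\kappa$ for all admissible $(D,c)$.*
2. *(Deletion certificate.) If $x\notin\mathcal A$, then $\mu(x)\le r\mu(x^{(i)})$ for at least half of the sites $i\in B(x)$.*

*Then $\mu(\mathcal A^c)\le\chi$, and every $f:\{\pm1\}^n\to\mathbb R$ satisfies*

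$$\mathrm{Var}_\mu(f)\le\left[\frac{4M(1+r)}{\delta}+\frac{2M^2}{\kappa}\right]\mathcal E_\mu(f).\tag{1}$$

*If $\chi<1/2$, then also*

$$\mathrm{Var}_\mu(f)\le\frac1{1-2\chi}\left[\frac{8(1+r)}{\delta n}+\frac{2M}{\kappa}\right]\mathcal E_\mu(f).\tag{2}$$

The hypotheses are those of [1, Theorems 1.1 and 3.6], and the constant in (1) is one third of the constant there. From (2) we deduce Theorem 5.1 below, which contains the SK result [1, Theorem 5.1]. The factor $1/n$ in (2) is what makes our gap bound independent of $\beta$.

### 1.2 Earlier work and what is simplified

Bandeira, El Alaoui and Rödder [2] proved polynomial mixing for the SK model in a sufficiently large field. They used the fact, which they trace to Percus, that two replicas induce a zero-field Ising model on their disagreement set. The note [1] lowered the field to the order of the de Almeida–Thouless (AT) line. We take from [1] the two certificates, the use of replica-pair measures on the core, and the choice of $\delta$. The three main technical steps change as follows.

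- **Outside the core.** In [1, Lemmas 3.4 and 3.5], each configuration follows a random route to a root in the core. This requires an induction on visit loads, domination of the root law, a congestion bound, and a three-term splitting of the variance. But there is no need to reach the core. One flip already shrinks the weight by a factor $\chi$, so what remains can be absorbed into the left side of the Poincaré inequality (Lemma 3.2).
- **Inside the core.** In [1, (5)–(8)], the Dirichlet forms of the replica-pair measures are summed edge by edge. These measures are the conditional laws of one replica $X$ given the sum $X+Y$ of two, so the required bound is an instance of the law of total variance (Lemma 3.1).
- **The disorder.** In [1], sparse submatrices, local fields and the full operator norm are estimated separately. All three are controlled by one bound on vectors that are constant outside a set (Lemma 4.1).

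Centering on a core and absorbing the remainder is familiar from the Lyapunov method [5]. Monotonicity of the Dirichlet form under conditioning is standard in localization arguments [6, 7].

Paliy and Sohn [3] reach the same order of field by stochastic localization of the measure conditioned on a core, with boundary terms, followed by a Lyapunov argument. Their longer proof gives a modified log-Sobolev inequality with a constant depending on $\beta$ and the field, and hence $O(n\log n)$ mixing, which we do not prove. Kumar, Sarkar, Tian and Zhu [4] sample at this order of field with a different algorithm.

Like [1], we reach the order of the AT line and not the line itself. The note [1] also mentions $p$-spin and Hopfield models, but it states no theorem for them, and we do not treat them.

### 1.3 Organization

Section 2 recalls known facts about Glauber dynamics. Theorem 1.1 is proved in Section 3. Section 4 contains the Gaussian estimate, and Section 5 the application to the SK model.

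## 2 Preliminaries

### 2.1 Heat-bath Glauber dynamics

For any probability measure $\mu$ on $\{\pm1\}^n$ and $X\sim\mu$, put

$$\mathcal E_\mu(f):=\sum_{i=1}^n\mathbb E\,\mathrm{Var}\big(f(X)\mid X_{-i}\big),$$

where $X_{-i}$ lists the coordinates other than $i$. The gap $\mathrm{gap}_{\rm ct}(\mu)$ is the largest $\gamma$ such that $\gamma\,\mathrm{Var}_\mu(f)\le\mathcal E_\mu(f)$ for all $f$. When $\mu$ has full support, writing out the two-point variances gives

$$\mathcal E_\mu(f)=\sum_{\{x,y\}}\frac{\mu(x)\mu(y)}{\mu(x)+\mu(y)}\,[f(x)-f(y)]^2,\tag{3}$$

with one term for each edge of the hypercube.

The chain $P_{\rm lazy}$ stays put with probability $1/2$ and otherwise resamples a uniformly chosen spin. For $\mu$ of full support and $\varepsilon\in(0,1)$,

$$\mathrm{gap}(P_{\rm lazy})=\frac{\mathrm{gap}_{\rm ct}(\mu)}{2n},\qquad t^{\rm lazy}_{\rm mix}(\varepsilon)\le\frac{2n}{\mathrm{gap}_{\rm ct}(\mu)}\log\frac1{\varepsilon\mu_{\min}},\tag{4}$$

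where $\mu_{\min}:=\min_x\mu(x)$; see [10, Theorem 12.4].

### 2.2 Conditioning

**Lemma 2.1.** *Let $X\sim\mu$, let $Z$ be a random vector on the same probability space, and let $\mu_Z$ be the conditional law of $X$ given $Z$. Then $\mathbb E\,\mathcal E_{\mu_Z}(f)\le\mathcal E_\mu(f)$ for every $f$.*

*Proof.* The left side equals $\sum_i\mathbb E\,\mathrm{Var}(f(X)\mid X_{-i},Z)$. By the law of total variance, removing $Z$ from the conditioning can only increase each term. □

### 2.3 The high-temperature criterion

For a symmetric matrix $J$, let $\mathrm{wid}(J):=\lambda_{\max}(J)-\lambda_{\min}(J)$, so that $\mathrm{wid}(J)\le2\|J\|_{\rm op}$.

**Proposition 2.2 (Eldan–Koehler–Zeitouni [6]).** *If $\nu(x)\propto\exp\{\frac12x^\top Jx+b^\top x\}$ on $\{\pm1\}^m$ and $\mathrm{wid}(J)\le\rho<1$, then $\mathrm{gap}_{\rm ct}(\nu)\ge1-\rho$.*

This published result is imported in [1] as well, and is needed only in Section 5. For completeness we recall a short known proof, based on the decomposition of Bauerschmidt and Bodineau [8]; compare [9, Theorem 1.2]. It uses two classical facts.

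- *Efron–Stein:* product measures satisfy $\mathrm{Var}(f)\le\mathcal E(f)$.
- *Brascamp–Lieb [11]:* if $Z$ has a smooth density $e^{-U}$ on $\mathbb R^m$ with $\nabla^2U\succeq aI$, $a>0$, then $\mathrm{Var}\,F(Z)\le a^{-1}\mathbb E\|\nabla F(Z)\|^2$ for all smooth bounded $F$.

*Proof.* Adding a multiple of $I$ to $J$ does not change $\nu$, so assume $0\preceq J\preceq\rho I$. Let $X\sim\nu$ and $Z:=J^{1/2}X+G$, with $G$ an independent standard Gaussian vector. The joint density of $(X,Z)$ is proportional to $\exp\{-\|z\|^2/2+(b+J^{1/2}z)^\top x\}$. Hence the law $\nu_z$ of $X$ given $Z=z$ is a product measure, and $Z$ has density $e^{-U}$ with

$$U(z)=\tfrac12\|z\|^2-\sum_i\log\cosh\big((b+J^{1/2}z)_i\big)+\text{const},\qquad\nabla^2U\succeq I-J\succeq(1-\rho)I.$$

Put $F(z):=\mathbb E_{\nu_z}f$. For a unit vector $v$, Cauchy–Schwarz and independence of the spins under $\nu_z$ give

$$(v^\top\nabla F(z))^2=\mathrm{Cov}_{\nu_z}\big(f,\,v^\top J^{1/2}x\big)^2\le\rho\,\mathrm{Var}_{\nu_z}(f).$$

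By Brascamp–Lieb, and then Efron–Stein and Lemma 2.1,

$$\mathrm{Var}_\nu(f)=\mathbb E\,\mathrm{Var}_{\nu_Z}(f)+\mathrm{Var}\,F(Z)\le\frac{\mathbb E\,\mathrm{Var}_{\nu_Z}(f)}{1-\rho}\le\frac{\mathcal E_\nu(f)}{1-\rho}.\qquad\square$$

## 3 The abstract theorem

Assume the hypotheses of Theorem 1.1. Fix $f$ and center it on the core:

$$g:=f-\mathbb E_\mu[f\mid\mathcal A].$$

Then $\mathrm{Var}_\mu(f)\le\mathbb E_\mu g^2$ and $\mathcal E_\mu(g)=\mathcal E_\mu(f)$. We bound the contributions of $\mathcal A$ and $\mathcal A^c$ to $\mathbb E_\mu g^2$.

### 3.1 Inside the core: the sum of two replicas

**Lemma 3.1.** $\displaystyle\ \mu(\mathcal A)\,\mathbb E_\mu[g^2\mathbf 1_{\mathcal A}]\le\frac2\kappa\,\mathcal E_\mu(g).$

*Proof.* Let $X,Y$ be independent with law $\mu$, and let $Z:=X+Y$. By symmetry, $X$ and $Y$ have the same conditional law $\mu_Z$ given $Z$. Therefore

$$\mathbb E\big[(g(X)-g(Y))^2\mid Z\big]\le4\,\mathrm{Var}_{\mu_Z}(g).$$

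The sum $Z$ records exactly the disagreement set $D=\{i:Z_i=0\}$ and the common values $c$ off $D$. Under $\mu_Z$, the spins in $D$ thus have law $\nu_{D,c}$ and the others are frozen. If $X,Y\in\mathcal A$, then $D$ is empty or $(D,c)$ is admissible. In both cases $\mathrm{Var}_{\mu_Z}(g)\le\kappa^{-1}\mathcal E_{\mu_Z}(g)$, so this bound holds whenever $Z$ lies in the sumset $\mathcal A+\mathcal A$. Since $g$ has mean zero on $\mathcal A$,

$$\begin{aligned}2\mu(\mathcal A)\,\mathbb E_\mu[g^2\mathbf 1_{\mathcal A}]&=\mathbb E\big[(g(X)-g(Y))^2\,\mathbf 1_{\{X,Y\in\mathcal A\}}\big]\\&\le4\,\mathbb E\big[\mathrm{Var}_{\mu_Z}(g)\,\mathbf 1_{\{Z\in\mathcal A+\mathcal A\}}\big]\le\frac4\kappa\,\mathbb E\,\mathcal E_{\mu_Z}(g).\end{aligned}$$

Lemma 2.1 finishes the proof. □

### 3.2 Outside the core: one flip

**Lemma 3.2.** *We have $\mu(\mathcal A^c)\le\chi$, and for every $t>1$,*

$$\mathbb E_\mu[g^2\mathbf 1_{\mathcal A^c}]\le\frac{1-1/n}{1-1/t}\,\chi\,\mathbb E_\mu g^2+\frac{4(1+r)t}{\delta n}\,\mathcal E_\mu(g).$$

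*Proof.* Let $\mathcal F$ be the set of pairs $(x,y)$ such that $x\notin\mathcal A$, $y=x^{(i)}$ for some $i\in B(x)$, and $\mu(x)\le r\mu(y)$. By the deletion certificate, each $x\notin\mathcal A$ is the first entry of at least $\delta n/4$ pairs. Each $y$ is the second entry of at most $n-|B(y)|$ pairs. Hence

$$\frac{\delta n}4\,\mu(\mathcal A^c)\le\sum_{\mathcal F}\mu(x)\le r\sum_{\mathcal F}\mu(y)\le rn,$$

which is the first claim.

Now repeat the count with the weight $g(x)^2$. By Cauchy–Schwarz,

$$g(x)^2\le\frac{g(y)^2}{1-1/t}+t\,[g(x)-g(y)]^2.$$

Each edge of the hypercube occurs at most once in $\mathcal F$, and for $(x,y)\in\mathcal F$ its coefficient in (3) is at least $\mu(x)/(1+r)$. Thus

$$\frac{\delta n}4\,\mathbb E_\mu[g^2\mathbf 1_{\mathcal A^c}]\le\sum_{\mathcal F}\mu(x)g(x)^2\le\frac r{1-1/t}\sum_{\mathcal F}\mu(y)g(y)^2+t(1+r)\,\mathcal E_\mu(g).$$

The last sum is at most $(n-1)\,\mathbb E_\mu g^2$. Indeed, each $y\ne\tau$ occurs at most $n-1$ times, while $y=\tau$ can occur only if $\mathcal A=\{\tau\}$, in which case $g(\tau)=0$. Dividing by $\delta n/4$ gives the second claim. □

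### 3.3 Proof of the main theorem

Lemma 3.2 gives $\mu(\mathcal A^c)\le\chi$, that is, $\mu(\mathcal A)\ge1/M$. Adding the two lemmas,

$$\left(1-\frac{1-1/n}{1-1/t}\,\chi\right)\mathbb E_\mu g^2\le\left[\frac{4(1+r)t}{\delta n}+\frac{2M}\kappa\right]\mathcal E_\mu(f).$$

Take $t=2$ to obtain (2), and $t=n$ to obtain (1) for $n\ge2$. For $n=1$, (1) holds because $\mathrm{Var}_\mu=\mathcal E_\mu$. ∎

## 4 A Gaussian estimate

Let $W$ be a symmetric $n\times n$ matrix with zero diagonal and independent $N(0,1/n)$ entries above it. For $S\subseteq[n]$, let $V_S\subseteq\mathbb R^n$ be the space of vectors that are constant outside $S$. It contains both the vectors supported on $S$ and the configurations whose minus spins lie in $S$.

**Lemma 4.1.** *Let $\delta\in(0,1/4)$ and $L:=\log(2e/\delta)$. With probability at least $1-3e^{-\delta Ln/2}$,*

$$|u^\top Wv|\le8\sqrt{\frac{L|S|}n}\;\|u\|\,\|v\|\qquad\text{for all }S\text{ with }|S|\ge\frac{\delta n}2\text{ and all }u,v\in V_S.\tag{5}$$

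*Proof.* Fix $S$ of size $k\ge\delta n/2$. Then $\dim V_S\le k+1\le2k$. By the standard net bounds [12, Lemmas 5.2 and 5.4], there is a set $\mathcal N$ of at most $9^{2k}\le e^{2Lk}$ unit vectors in $V_S$ such that

$$|u^\top Wv|\le2\max_{w\in\mathcal N}|w^\top Ww|\qquad\text{for all unit }u,v\in V_S.$$

Each $w^\top Ww$ is a centered Gaussian of variance $\frac4n\sum_{i<j}w_i^2w_j^2\le\frac2n$. Its absolute value therefore exceeds $4\sqrt{Lk/n}$ with probability at most $2e^{-4Lk}$. There are at most $(en/k)^k\le e^{Lk}$ sets of size $k$. So (5) fails with probability at most $\sum_{k\ge\delta n/2}2e^{-Lk}\le3e^{-\delta Ln/2}$. □

## 5 Application: the two-spin SK model

### 5.1 Model and result

With $W$ as in Section 4, the SK measure is

$$\mu_{\beta,h}(x)\propto\exp\Big\{\frac\beta2\,x^\top Wx+h\sum_ix_i\Big\}.$$

**Theorem 5.1.** *Let $\beta\ge0$, $\ell:=\log(e+\beta)$ and $h_\beta:=5000\,\beta\sqrt\ell$, and suppose $n\ge2^{21}(1+\beta^2)\ell$. With probability at least*

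$$1-3\exp\Big\{-\frac{2^{-13}\,n}{1+\beta^2}\Big\}$$

*over $W$, the following hold for all $h\ge h_\beta$ and $\varepsilon\in(0,1)$:*

$$\mathrm{gap}_{\rm ct}(\mu_{\beta,h})\ge\frac15,\qquad\mathrm{gap}(P_{\rm lazy})\ge\frac1{10n},\qquad t^{\rm lazy}_{\rm mix}(\varepsilon)\le10n\Big(n(1+3h)+\log\frac1\varepsilon\Big).$$

Taking $h=h_\beta$ gives every assertion of [1, Theorem 5.1], without the factor $1+\beta^2\log(e+\beta)$ lost there in each of the three bounds. The numerical constants are not optimized.

### 5.2 The two certificates

Take $\tau=\mathbf 1$, and let $\delta$ and $L$ be as in Lemma 4.1.

**Lemma 5.2.** *Suppose that (5) holds, that $\beta^2\delta L\le2^{-12}$, and that $h\ge12\beta\sqrt L+L$. Then $\mu_{\beta,h}$ satisfies both certificates, with $\kappa=1/2$ and $r=e^{-2L}$.*

*Proof.* *Replica certificate.* Let $(D,c)$ be admissible, so that $1\le|D|\le\delta n$. Enlarge $D$ to a set of size $\lfloor\delta n\rfloor\ge\delta n/2$ and apply (5) to get $\|W_{D,D}\|_{\rm op}\le8\sqrt{\delta L}$. The terms linear in $s$ cancel in the exponent of $\mu_{\beta,h}(c,s)\,\mu_{\beta,h}(c,-s)$, which leaves $\nu_{D,c}(s)\propto\exp\{\beta s^\top W_{D,D}s\}$. Since

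$$\mathrm{wid}(2\beta W_{D,D})\le32\beta\sqrt{\delta L}\le\tfrac12,$$

Proposition 2.2 gives $\mathrm{gap}_{\rm ct}(\nu_{D,c})\ge1/2$.

*Deletion certificate.* Let $x\notin\mathcal A$ and $B=B(x)$. Let $u$ equal $Wx$ on $B$ and vanish elsewhere. Both $u$ and $x$ belong to $V_B$, so (5) gives $\|u\|^2=u^\top Wx\le8\sqrt{L|B|}\,\|u\|$. In other words,

$$\sum_{i\in B}(Wx)_i^2\le64L|B|.$$

By Markov's inequality, at least half of the sites $i\in B$ have $|(Wx)_i|\le12\sqrt L$. At each of them,

$$\frac{\mu_{\beta,h}(x)}{\mu_{\beta,h}(x^{(i)})}=e^{-2h-2\beta(Wx)_i}\le e^{-2L}.\qquad\square$$

### 5.3 Parameter choice and proof of Theorem 5.1

By continuity, we can choose $\delta\in(0,1/4)$ such that

$$\delta L=\frac{2^{-12}}{1+\beta^2},\qquad L=\log\frac{2e}\delta.$$

Then $e^{L/2}\le e^L/L=2^{13}e(1+\beta^2)$, whence $1\le L\le21+4\ell\le25\ell$. It follows that

$$\delta\le2^{-12},\qquad\delta n\ge16,\qquad h\ge h_\beta\ge1000\,\beta\sqrt L.$$

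We work on the event (5), which has the required probability. Its case $S=[n]$ reads $\|W\|_{\rm op}\le8\sqrt L$.

If $\beta\sqrt L\le1/32$, then $\mathrm{wid}(\beta W)\le1/2$, and Proposition 2.2 gives $\mathrm{gap}_{\rm ct}(\mu_{\beta,h})\ge1/2$.

If $\beta\sqrt L>1/32$, then $L\le25(1+\beta)\le825\,\beta\sqrt L$, so $h\ge12\beta\sqrt L+L$ and Lemma 5.2 applies. Both $r=(\delta/2e)^2$ and $\chi=\delta/e^2$ are smaller than $1/100$. By (2),

$$\frac1{\mathrm{gap}_{\rm ct}(\mu_{\beta,h})}\le\frac1{1-2\chi}\left[\frac{1+r}2+\frac4{1-\chi}\right]\le5.$$

In both cases $\log(1/\mu_{\min})\le n(\log2+\beta\|W\|_{\rm op}+2h)\le n(1+3h)$, and (4) gives the two bounds for the lazy chain. ∎

## References

[1] GPT-5.6 Sol. Fast mixing of Glauber dynamics in the SK model up to the AT scale. Note, August 2026.

[2] A. S. Bandeira, A. El Alaoui, and A. Rödder. Mixing of Glauber dynamics on high overlap Gibbs measures. arXiv:2607.06813, 2026.

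[3] V. Paliy and Y. Sohn. Rapid mixing within a phase for Ising models. arXiv:2610.23777, 2026.

[4] S. Kumar, P. Sarkar, K. Tian, and Y. Zhu. High-magnetization sampling at low temperatures: Ising models and Bayesian sparse linear regression. arXiv:2609.08873, 2026.

[5] D. Bakry, F. Barthe, P. Cattiaux, and A. Guillin. A simple proof of the Poincaré inequality for a large class of probability measures including the log-concave case. *Electronic Communications in Probability*, 13:60–66, 2008.

[6] R. Eldan, F. Koehler, and O. Zeitouni. A spectral condition for spectral gap: fast mixing in high-temperature Ising models. *Probability Theory and Related Fields*, 182:1035–1051, 2022.

[7] Y. Chen and R. Eldan. Localization schemes: a framework for proving mixing bounds for Markov chains. In *Proceedings of the 63rd IEEE Symposium on Foundations of Computer Science*, 2022.

[8] R. Bauerschmidt and T. Bodineau. A very simple proof of the LSI for high temperature spin systems. *Journal of Functional Analysis*, 276:2582–2588, 2019.

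[9] G. Genovese, D. Mikulincer, and A. Piana. Functional inequalities for spin systems via the Hubbard–Stratonovich transformation. arXiv:2612.32699, 2026.

[10] D. A. Levin and Y. Peres. *Markov Chains and Mixing Times*, second edition. American Mathematical Society, 2017.

[11] H. J. Brascamp and E. H. Lieb. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. *Journal of Functional Analysis*, 22:366–389, 1976.

[12] R. Vershynin. Introduction to the non-asymptotic analysis of random matrices. In *Compressed Sensing: Theory and Applications*, pages 210–268. Cambridge University Press, 2012.
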